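# The Morse index in optimal control problems with endpoints-constraints and convex control-constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Deng's second order necessary condition for problems with endpoint constraints and a closed convex control set, the Lagrange multiplier depends on the critical direction. We study how far this dependence can be removed. Consider a fixed-endpoint problem with $C^2$ data and $n$ states, and an optimal pair whose cone of multipliers has dimension $r+1$. Among the variations that preserve the endpoints and the cost to first order, the index of a multiplier counts the linear conditions needed for it to satisfy the second order inequality. Without control constraints, some multiplier has index at most $r$. For $1\le r\le n-1$, we construct control-affine problems, with a strongly convex $C^{1,1}$ control set, in which every multiplier has index at least $r(n-r-1)$. Conversely, for every closed convex control set, one multiplier serves all such variations whose state vanishes at $r$ suitable instants. Its index is at most $r(n-r)$, and the number of instants is optimal for $1\le r\le n-1$. Hence, with the control dimension unrestricted, the worst index of the best multiplier is $n^2/4+O(n)$.

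**Keywords.** Optimal control, Second order necessary condition, Morse index, Convex constraints, Endpoints-constraints

**MSC.** 49K15, 49K30, 58E25

## 1 Introduction

Let $M$ be a complete $n$-dimensional Riemannian manifold, $U\subset\mathbb R^m$ a closed convex set, and $\mathcal U$ the set of measurable maps $[0,T]\to U$. We study the following two problems.

**(OCP)** Minimize $\phi_0(y(0),y(T))$ subject to
$$\dot y=f(t,y,u),\qquad u\in\mathcal U,\tag{1.1}$$
$$\phi_i(y(0),y(T))\le0\quad(i=1,\dots,j),\qquad \psi(y(0),y(T))=0\in\mathbb R^k.$$

**(OCPE)** Minimize $J=\int_0^Tf^0(t,y,u)\,dt$ subject to (1.1), with $y(0)$ and $y(T)$ prescribed.

Deng [6, Theorem 2.2 and Corollary 2.1] proved a second order necessary condition for these problems, extending the work of Gilbert and Bernstein [8] and complementing that of Deng and Zhang [7]. It provides, for each suitable critical direction, a multiplier that satisfies a second order inequality. The inequality contains a term built from the second-order adjacent set of $U$, which measures the curvature of the control set.

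One would like a single multiplier for all directions. Examples going back to McShane [10] show that this is too much to ask; see also [12, Section 5.1]. Without control constraints, however, little is lost. If the multipliers span a space of dimension $r+1$, then one of them has a second variation of Morse index at most $r$, whatever the dimension of the state. This is the index theorem of Agrachev and Arutyunov; see [3, Chapter 20] and [4]. Its extension to set constraints in [5] uses only directions along which the set is invariant. The recent index and conjugate point results of [1, 2] also concern quadratic second variations.

Deng's curvature term need not be quadratic in the direction, and we know of no earlier index estimate that includes it for a general convex set. We show that the classical estimate fails for this term, and we determine its replacement up to a shift of $n$ by one. For (OCPE) with $1\le r\le n-1$, the best general bound lies between $r(n-r-1)$ and $r(n-r)$. The failure occurs for small $C^{1,1}$ perturbations of a ball, at a global minimizer with quadratic growth, all of whose multipliers are normal. Under the same circumstances a $C^2$ boundary restores the bound $r$.

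Several tools in the proof of the upper bound are borrowed. Adding variations made at different times is the basic device of high order maximum principles [9]. The use of a continuous family of directions together with a degree argument comes from the classical index theory. We also use Robinson's normal map [11], the colouring of a barycentric subdivision familiar from dimension theory, and Gallai's greedy argument for piercing intervals.

Section 2 states the results. Section 3 constructs the variations we need, and Section 4 contains the proofs and the examples.

## 2 Statement of the main results

### 2.1 Notations and assumptions

We use the following local form of the hypotheses of [6].

**(A1)** $U\subset\mathbb R^m$ is closed and convex.

**(A2)** The map $f$ is measurable in $t$, and is $C^2$ in $(x,u)$ for $u$ in a neighbourhood of $U$. For each compact $K\subset M$, it is bounded on $[0,T]\times K\times U$, together with its first two derivatives in $(x,u)$. The same holds for $f^0$. The maps $\phi_i$ and $\psi$ are $C^2$.

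Fix an optimal pair $(\bar u,\bar y)$ of (OCP). It suffices that it be optimal among the admissible pairs with $y(0)$ close to $\bar y(0)$ and $\|u-\bar u\|_\infty$ small.

For $\ell=(\ell_0,\dots,\ell_j,\ell_\psi)\in\mathbb R^{1+j+k}$, put $\mathcal L=\sum_i\ell_i\phi_i+\ell_\psi^\top\psi$ and $H(t,y,p,u)=p(f(t,y,u))$. The symbol $[t]$ denotes evaluation along the optimal pair. Let $p^\ell$ solve
$$\nabla_{\dot{\bar y}}p^\ell=-\nabla_xf[t](p^\ell,\cdot),\qquad p^\ell(T)=d_2\mathcal L,$$
and let $[t,\ell]$ denote evaluation at $(t,\bar y(t),p^\ell(t),\bar u(t))$. Let $\Lambda$ be the closed convex cone of all $\ell$ such that

- $\ell_i\le0$ for $0\le i\le j$, with $\ell_i=0$ for the inactive constraints;
- $p^\ell(0)=-d_1\mathcal L$;
- $\nabla_uH[t,\ell](u-\bar u(t))\le0$ for all $u\in U$, for a.e. $t$.

A *multiplier* is a nonzero element of $\Lambda$. It is *normal* if $\ell_0<0$.

The adjacent cone and the second-order adjacent set are
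$$T_U^\flat(u)=\{v:\operatorname{dist}_U(u+\epsilon v)=o(\epsilon)\},$$
$$T_U^{\flat(2)}(u,v)=\{\sigma:\operatorname{dist}_U(u+\epsilon v+\epsilon^2\sigma)=o(\epsilon^2)\},$$
where $\epsilon\to0^+$. For $v\in L^2(0,T;\mathbb R^m)$, let $X_v$ solve
$$\nabla_{\dot{\bar y}}X_v=\nabla_xf[t](\cdot,X_v)+\nabla_uf[t](\cdot,v),\qquad X_v(0)=0.$$
We work with the cone of critical directions that fix both endpoints:
$$\mathcal C=\{v\in L^2:\ v(t)\in T_U^\flat(\bar u(t))\text{ a.e.},\ X_v(T)=0\}.$$

A *second order pair* $(v,\sigma)$ consists of $v\in\mathcal C$ and $\sigma\in L^1$ with $\sigma(t)\in T_U^{\flat(2)}(\bar u(t),v(t))$ a.e. For such a pair, the left side of Deng's inequality is
$$\begin{aligned}\Omega_\ell(v,\sigma)=\int_0^T\Big\{&\nabla_uH[t,\ell](\sigma)+\tfrac12\nabla_x^2H[t,\ell](X_v,X_v)+\nabla_u\nabla_xH[t,\ell](X_v,v)\\&+\tfrac12\nabla_u^2H[t,\ell](v,v)-\tfrac12R(\tilde p^\ell,X_v,f[t],X_v)\Big\}\,dt.\end{aligned}\tag{2.1}$$
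Here $R$ is the curvature tensor, with the convention of [6], and $\tilde p^\ell$ is the vector dual to $p^\ell$. Put
$$\omega_\ell(v)=\sup_\sigma\Omega_\ell(v,\sigma),\qquad\sup\emptyset=-\infty.$$
The second order inequality for $\ell$ in the direction $v$ reads $\omega_\ell(v)\le0$.

**Definition 2.1.** The *index* $\operatorname{ind}\ell$ is the least codimension of a linear subspace $\Pi\subset L^2$ such that $\omega_\ell\le0$ on $\Pi\cap\mathcal C$.

If $\mathcal C$ is a linear space and $\omega_\ell$ is a quadratic form, this is the usual Morse index of $-\omega_\ell$.

We regard (OCPE) as a problem (OCP) on $M\times\mathbb R$ by adding the running cost as a state. Its multipliers are then the pairs $(\ell_0,p(T))\in\mathbb R\times T^*_{\bar y(T)}M$ associated with $H=p(f)+\ell_0f^0$. The cone $\mathcal C$ consists of the directions that preserve the endpoints and the cost to first order. If a normal multiplier exists, these are all the critical directions.

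### 2.2 Main results

The first theorem improves Deng's condition on $\mathcal C$ by making the multiplier independent of the direction. It needs no normality and no regularity of $\partial U$.

**Theorem 2.1.** *Assume (A1) and (A2), and let $(\bar u,\bar y)$ be optimal for (OCP). Put*
$$d=\dim\operatorname{span}\{p^\ell(T):\ell\in\Lambda\},\qquad r=\max\{d-1,0\}.$$
*There are a multiplier $\ell$ and instants $t_1,\dots,t_r\in[0,T]$ such that*
$$\omega_\ell(v)\le0\quad\text{for all }v\in\mathcal C\text{ with }X_v(t_1)=\dots=X_v(t_r)=0.\tag{2.2}$$
*Moreover, $\operatorname{ind}\ell\le r(n-d)$. For (OCPE), where $\dim\Lambda=r+1$ and the extended state has dimension $n+1$, this bound is $r(n-r)$.*

The second theorem shows that little more can be obtained.

**Theorem 2.2.** *Let $1\le r\le n-1$. There is a problem (OCPE) on $\mathbb R^n$, with $m=2(n-r)+1$, that has the following properties.*

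*(i) The maps $f$ and $f^0$ are affine in the control, polynomial of degree at most two in the state and the control, and piecewise constant in $t$. The set $U$ is a compact strongly convex body with $0\in\partial U$. Its boundary is $C^{1,1}$, and is $C^\infty$ outside two points.*

*(ii) The zero pair is admissible and has cost zero. For some $c>0$, every admissible pair satisfies $J\ge c\|u\|_{L^2}^2$.*

*(iii) At the zero pair, $\dim\Lambda=r+1$, all multipliers are normal, and $\mathcal C$ is a linear space.*

*(iv) For every multiplier $\ell$ and any $r-1$ instants, there is $v\in\mathcal C$ such that $X_v$ vanishes at these instants and $\omega_\ell(v)>0$.*

*(v) Every multiplier satisfies $\operatorname{ind}\ell\ge r\max\{n-r-1,\,1\}$.*

*If $n-r\ge2$, there is also a problem with properties (i)–(iv) in which, for every multiplier $\ell$, the function $\omega_\ell$ is positive on the nonzero elements of some subspace of $\mathcal C$ of dimension $r\lfloor(n-r)/2\rfloor$.*

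Let $\iota(n,r)$ be the supremum of $\min_\ell\operatorname{ind}\ell$ over all problems (OCPE) with $n$ states satisfying (A1) and (A2), and all their optimal pairs with $\dim\Lambda=r+1$. The two theorems give the following.

**Corollary 2.1.** *For $1\le r\le n-1$,*
$$r(n-r-1)\le\iota(n,r)\le r(n-r),\qquad\iota(n,n-1)=n-1.$$
*Consequently $\lfloor(n-1)^2/4\rfloor\le\max_r\iota(n,r)\le\lfloor n^2/4\rfloor$ for $n\ge2$.*

The regularity of $\partial U$ in Theorem 2.2 cannot be raised to $C^2$ when $n-r\ge3$. This follows from the next statement, which is in substance the classical index theorem.

**Proposition 2.1.** *In the setting of Theorem 2.1, suppose that $U$ is a compact convex body with $C^2$ boundary, that $\bar u(t)\in\partial U$ a.e., and that $\mathcal C$ is a linear space. Then some multiplier has index at most $r$.*

**Remark 2.1.** The directions that prove Theorem 2.2 are bounded, admit a bounded $\sigma$, and satisfy $\operatorname{dist}_U(\bar u+\epsilon v)=O(\epsilon^2)$ uniformly. Thus they meet the additional requirements on directions made in [6]. The global Lipschitz hypotheses of [6] hold after a cutoff outside the reachable set.

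**Remark 2.2.** The last assertion of Theorem 2.2 shows that the order $n^2$ persists if the index is defined by the dimension of a subspace on which the inequality fails. The number of instants in (2.2) is exactly optimal for $1\le r\le n-1$. We do not determine the exact value of $\iota(n,r)$ for $1\le r\le n-2$.

## 3 Variations of trajectories

Discard the inactive constraints and normalize the optimal cost to zero. Let $\Phi(W,u)\in\mathbb R^{1+j+k}$ be the value of $(\phi_0,\dots,\phi_j,\psi)$ on the trajectory with initial point $\exp_{\bar y(0)}W$ and control $u$. Then $\Phi(0,\bar u)=0$.

By (A2) and the standard differentiability of solutions of differential equations, $\Phi$ is continuous near $(0,\bar u)$ with respect to $L^\infty$ perturbations. For $\bar u+w\in\mathcal U$ it has the expansion
$$\Phi(W,\bar u+w)=\Phi'(W,w)+\tfrac12\Phi''(W,w)+o(|W|^2+\|w\|_\infty^2),\tag{3.1}$$
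where $\Phi'$ is bounded linear and $\Phi''$ is bounded quadratic. Integration by parts with $p^\ell$ gives, for every $\ell$,
$$\ell\cdot\Phi'(W,w)=(d_1\mathcal L+p^\ell(0))(W)+\int_0^T\nabla_uH[t,\ell](w)\,dt.\tag{3.2}$$
For a bounded second order pair one has
$$\Phi'(0,v)=0,\qquad\ell\cdot\big(\Phi'(0,\sigma)+\tfrac12\Phi''(0,v)\big)=\Omega_\ell(v,\sigma).\tag{3.3}$$
These identities are classical in $\mathbb R^n$. On a manifold they are computed in [6, Proposition 3.1 and Section 4.2].

If $v\in\mathcal C$ vanishes outside an interval, so does $X_v$, since $X_v(0)=X_v(T)=0$. Hence, for pairs $(v_a,\sigma_a)$ supported in intervals with disjoint interiors and for $\alpha_a\ge0$, formula (2.1) gives
$$\Omega_\ell\Big(\sum_a\sqrt{\alpha_a}\,v_a,\ \sum_a\alpha_a\sigma_a\Big)=\sum_a\alpha_a\Omega_\ell(v_a,\sigma_a).\tag{3.4}$$

Call a second order pair *regular* if it is bounded and
$$\|\operatorname{dist}_U(\bar u+\epsilon v+\epsilon^2\sigma)\|_\infty=o(\epsilon^2).\tag{3.5}$$

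**Lemma 3.1.** *A second order pair supported in $[a,b]$ is the limit in $L^2\times L^1$ of regular pairs supported in compact subintervals of $(a,b)$.*

*Proof.* Write $X_v(T)=\int_0^TG(t)v(t)\,dt$, where $G$ is bounded and independent of $v$, and put $\gamma=Gv$. By Egorov's theorem there are increasing measurable sets $E_\nu\subset[a+1/\nu,b-1/\nu]$ whose union has full measure in $[a,b]$, and on each of which $v$ and $\sigma$ are bounded and (3.5) holds.

The finite-dimensional spaces $\{\int_{E_\nu}\theta\gamma:\theta\in L^\infty\}$ increase, so they are constant from some index $\nu_0$ on. The vectors $\int_{E_\nu}\gamma$ belong to this constant space and tend to $X_v(T)=0$. Using a linear right inverse, choose scalar functions $\theta_\nu$ supported in $E_{\nu_0}$ such that
$$\int\theta_\nu\gamma=-\int_{E_\nu}\gamma,\qquad\|\theta_\nu\|_\infty\to0.$$
For large $\nu$, the function $\chi_\nu=\mathbf 1_{E_\nu}+\theta_\nu$ takes values in $[0,2]$, and $X_{\chi_\nu v}(T)=0$. The pair $(\chi_\nu v,\chi_\nu^2\sigma)$ is regular, because it only replaces $\epsilon$ by $\epsilon\chi_\nu(t)$ in (3.5). It converges to $(v,\sigma)$ by dominated convergence. $\Box$

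Let $S=\{\ell\in\Lambda:|\ell|=1\}$.

**Proposition 3.1.** *The set $S$ is nonempty. There is no continuous map $\ell\mapsto(v_\ell,\sigma_\ell)$ from $S$ to $L^\infty\times L^\infty$ whose values are second order pairs that satisfy (3.5) uniformly in $\ell$ and*
$$\Omega_\ell(v_\ell,\sigma_\ell)>0\quad\text{for all }\ell\in S.$$

*Proof.* Suppose that such a map exists. The argument also covers the case $S=\emptyset$.

*Step 1.* Let $C$ be the convex cone of all vectors
$$\Phi'(W,\mu w)+(a,0),$$
where $W\in T_{\bar y(0)}M$, $\mu\ge0$, $w\in L^\infty$, $\bar u+w\in\mathcal U$ and $a\in[0,\infty)^{1+j}$. By (3.2), its polar cone is $\Lambda$. To obtain the pointwise inequality in the definition of $\Lambda$, take $w=\mathbf 1_E(u-\bar u)$, with $u$ in a countable dense subset of $U$ and $\bar u$ bounded on $E$.

Moreau's decomposition therefore writes each $\zeta$ in the closed unit ball $B\subset\mathbb R^{1+j+k}$ as
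$$\zeta=\ell(\zeta)+c(\zeta),\qquad\ell(\zeta)\in\Lambda\cap B,\quad c(\zeta)\in\overline C,\quad\ell(\zeta)\cdot c(\zeta)=0,$$
with both terms continuous in $\zeta$.

Extend the given map to $\Lambda\cap B$ by $(v_{\rho\ell},\sigma_{\rho\ell})=(\sqrt\rho\,v_\ell,\rho\sigma_\ell)$, with value zero at the origin. Set
$$q(\ell)=\Phi'(0,\sigma_\ell)+\tfrac12\Phi''(0,v_\ell),\qquad\Psi(\zeta)=q(\ell(\zeta))+c(\zeta).$$
By (3.3), $\ell\cdot q(\ell)>0$ for $\ell\ne0$.

The segment from $\zeta\in\partial B$ to $\Psi(\zeta)$ avoids zero. Indeed, if $\ell(\zeta)=0$, then $\Psi(\zeta)=\zeta$. Otherwise both ends have positive scalar product with $\ell(\zeta)$. Hence
$$\deg(\Psi,B,0)=1,\qquad\delta:=\tfrac12\min_{\partial B}|\Psi|>0.$$

*Step 2.* Approximate $c(\zeta)$ locally by fixed elements of $C$ with $a_0>0$, and use a finite partition of unity. Since $\mathcal U$ is convex, we obtain one number $\mu>0$ and continuous maps $W(\zeta)$, $w(\zeta)\in L^\infty$ and $a(\zeta)\ge0$ such that $\bar u+w(\zeta)\in\mathcal U$, $a_0(\zeta)>0$ and
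$$|\Phi'(W(\zeta),\mu w(\zeta))+(a(\zeta),0)-c(\zeta)|\le\delta.$$

Let $\pi_U$ be the metric projection onto $U$. For small $\epsilon$, and with $\ell=\ell(\zeta)$, define
$$u_\epsilon(\zeta)=(1-\mu\epsilon^2)\,\pi_U(\bar u+\epsilon v_\ell+\epsilon^2\sigma_\ell)+\mu\epsilon^2(\bar u+w(\zeta))\in\mathcal U.$$
This control depends continuously on $\zeta$. Uniformly in $\zeta$,
$$u_\epsilon(\zeta)-\bar u=\epsilon v_\ell+\epsilon^2(\sigma_\ell+\mu w(\zeta))+o(\epsilon^2)\quad\text{in }L^\infty.$$
By (3.1) and (3.3), the continuous map
$$\Psi_\epsilon(\zeta)=\epsilon^{-2}\Phi(\epsilon^2W(\zeta),u_\epsilon(\zeta))+(a(\zeta),0)$$
satisfies $|\Psi_\epsilon-\Psi|<2\delta$ on $B$ for all small $\epsilon$. It therefore has a zero. This zero gives an admissible pair with cost $-\epsilon^2a_0(\zeta)<0$, contrary to optimality. $\Box$

## 4 Proofs of the main results

### 4.1 Proofs of Theorem 2.1 and Proposition 2.1

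If some multiplier has $p^\ell=0$, then $\Omega_\ell=0$ and both statements hold. We exclude this case, so that $d=r+1$. The set
$$\Sigma=\{p^\ell(T)/|p^\ell(T)|:\ell\in S\}$$
is a compact subset of an $r$-dimensional sphere. By (2.1), $\Omega_\ell$ depends on $\ell$ only through $p=p^\ell(T)$, and it does so linearly. We denote it by $\Omega_p$.

**Proof of Theorem 2.1.** Call a compact interval in $(0,T)$ *$p$-bad* if it supports a regular pair with $\Omega_p>0$. For a fixed interval, this is an open condition on $p$.

*Step 1.* We claim that some $p\in\Sigma$ does not have $d$ pairwise disjoint bad intervals. Suppose that every $p$ has them.

We first construct continuous functions $0=\tau_0<\tau_1<\dots<\tau_d=T$ on $\Sigma$ such that $(\tau_{i-1}(p),\tau_i(p))$ contains a $p$-bad interval and $(\tau_i(p),T)$ contains $d-i$ disjoint ones. Suppose that $\tau_{i-1}$ has been constructed and $i<d$. The permissible values of $\tau_i(p)$ form a nonempty interval. A value permissible at $p$ remains permissible near $p$. A partition of unity thus gives a continuous choice of $\tau_i$.

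For every $p\in\Sigma$, choose regular pairs $(v_{p,i},\sigma_{p,i})$, $1\le i\le d$, and an open neighbourhood $O_p$ of $p$ in $\Sigma$ with the following property. For every $p'\in O_p$, the $i$-th pair is supported in a compact subinterval of $(\tau_{i-1}(p'),\tau_i(p'))$ and satisfies $\Omega_{p'}>0$.

Triangulate the sphere finely and pass to the barycentric subdivision. Give the barycentre $a$ of a face of dimension $i-1$ the colour $i(a)=i\in\{1,\dots,d\}$. The vertices of any simplex then have different colours. We may assume that, whenever the open star of $a$ meets $\Sigma$, the intersection lies in some $O_{p(a)}$. With $\alpha_a$ the barycentric coordinates, put
$$v_p=\sum_a\sqrt{\alpha_a(p)}\,v_{p(a),i(a)},\qquad\sigma_p=\sum_a\alpha_a(p)\,\sigma_{p(a),i(a)}\qquad(p\in\Sigma).$$

At a given $p$, the nonzero terms have different colours, so they are supported in disjoint intervals. Only finitely many pairs occur. Hence this continuous family satisfies (3.5) uniformly, and (3.4) gives $\Omega_p(v_p,\sigma_p)>0$. Composing with $\ell\mapsto p^\ell(T)/|p^\ell(T)|$ contradicts Proposition 3.1. The claim follows.

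*Step 2.* Fix $p$ as in the claim, and a corresponding multiplier $\ell$. Put $t_0=0$, $t_d=T$ and
$$t_i=\inf\{\max I:\ I\subset(t_{i-1},T)\text{ is }p\text{-bad}\},\qquad1\le i\le r,$$
where $\inf\emptyset=T$. For $i\le r$, the interval $(t_{i-1},t_i)$ contains no bad interval.

Neither does $(t_r,T)$. If it contained a bad interval $I_d$, the definition of $t_r$ would give a bad interval $I_r\subset(t_{r-1},\min I_d)$. Continuing backwards would produce $d$ disjoint bad intervals. When $r=0$, the assertion is the claim itself.

Now let $(v,\sigma)$ be a second order pair with $X_v(t_i)=0$ for all $i$. Its restriction to $[t_{i-1},t_i]$, extended by zero, is again a second order pair. By Lemma 3.1 and the continuity of $\Omega_\ell$ on $L^2\times L^1$, each restriction satisfies $\Omega_\ell\le0$. Summing by (3.4) proves (2.2).

*Step 3.* For $\ell'\in\Lambda$ and $v\in\mathcal C$,
$$\frac d{dt}\,p^{\ell'}(X_v)=\nabla_uH[t,\ell'](v)\le0.$$
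The function $p^{\ell'}(X_v)$ vanishes at $0$ and at $T$, so it vanishes identically. Thus $X_v(t_i)$ lies in the common kernel $N_i$ of the covectors $p^{\ell'}(t_i)$, which has dimension $n-d$.

Let $\Pi$ consist of those $v\in L^2$ for which the orthogonal projection of $X_v(t_i)$ onto $N_i$ vanishes for $1\le i\le r$. Then $\operatorname{codim}\Pi\le r(n-d)$, and (2.2) applies on $\Pi\cap\mathcal C$. $\Box$

**Proof of Proposition 2.1.** Write $U=\{g\le0\}$, with $g\in C^2$ and $\nabla g\ne0$ on $\partial U$. Since $\mathcal C$ is a linear space, its elements are tangent to $\partial U$. The supremum defining $\omega_\ell(v)$ is attained at
$$\sigma(v)=-\tfrac12\,\nabla^2g(\bar u)(v,v)\,\frac{\nabla g(\bar u)}{|\nabla g(\bar u)|^2}.$$
So $\omega_\ell$ is a continuous quadratic form on $\mathcal C$. The pairs $(v,\sigma(v))$ satisfy (3.5) uniformly for $v$ in bounded subsets of $L^\infty$.

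Suppose that every multiplier has index at least $d$. Bounded directions are dense in $\mathcal C$ by Lemma 3.1. Since $\Sigma$ is compact, there is a finite-dimensional space $V\subset\mathcal C\cap L^\infty$ on which each form
$$\Omega_p(v,\sigma(v))=\langle A_pv,v\rangle,\qquad p\in\Sigma,$$
has at least $d$ positive eigenvalues.

Take a smooth function $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. The matrix $\chi(A_p)$ is smooth in $p$ and has $d$ independent rows near each point of $\Sigma$. Hence the solutions $(p,a)\in\Sigma\times V$ of $\chi(A_p)a=0$ lie in finitely many manifolds of dimension $(d-1)+\dim V-d<\dim V$. Their projections do not cover $V$.

For $a$ outside these projections, $v_p=\chi(A_p)a$ satisfies $\langle A_pv_p,v_p\rangle>0$ for all $p\in\Sigma$. This contradicts Proposition 3.1. $\Box$

### 4.2 Proof of Theorem 2.2

Put $N=n-r$. Let $S_+$ and $S_-$ be disjoint nonempty compact subsets of the unit sphere of $\mathbb R^N$. They will be chosen in Step 5.

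*Step 1. The problem.* Choose smooth functions $h_\pm$ on this sphere such that
$$-3r\le h_\pm\le1,\qquad h_\pm=-3r\ \text{ on }S_\pm,\qquad\max\{h_+,h_-\}=1.\tag{4.1}$$
Choose a smooth function $h$ on the unit sphere of $\mathbb R^N\times\mathbb R^N$ with $h(\xi,0)=h_+(\xi)$ and $h(0,\xi)=h_-(\xi)$. Extend all three functions to be positively homogeneous of degree two. Then $\nabla h$ is Lipschitz with some constant $L\ge1$, and
$$|h(w)-h(\hat w)|\le L|\hat w|\,|w-\hat w|+\tfrac L2|w-\hat w|^2.\tag{4.2}$$

Fix $0<\eta\le1/(32L^2)$. Write the control as $u=(w,s)$, with $w=(w^+,w^-)\in\mathbb R^N\times\mathbb R^N$ and $s\in\mathbb R$, and define
$$\kappa(w)=|w|^2+\eta h(w),\qquad U=\{(w,s):\ \kappa(w)+s^2\le s\}.$$
For $\eta=0$ this set would be a ball. The function $\kappa(w)+s^2-s$ is strongly convex, has a Lipschitz gradient and a negative minimum, and is smooth where $w\ne0$. Thus $U$ has the properties stated in (i). By homogeneity of $\kappa$,
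$$T_U^\flat(0)=\{s\ge0\},\qquad T_U^{\flat(2)}(0,(w,0))=\{(w',s'):\ s'\ge\kappa(w)\}.\tag{4.3}$$

Choose $D\ge1$ with $2De^{-2D}\le\eta/4$, and put
$$\beta=\int_0^De^{-2\theta}\,d\theta\in[\tfrac14,\tfrac12],\qquad T=2rD.$$
Divide $[0,T]$ into $r$ blocks with midpoints $b_i=(2i-1)D$. The $i$-th block has the halves $I_i^+=[b_i-D,b_i)$ and $I_i^-=[b_i,b_i+D)$.

The state is $(x,z)\in\mathbb R^N\times\mathbb R^r$, and both endpoints are zero. On $I_i^\pm$, the running cost and the dynamics are
$$f^0=s-2\langle x,w^\pm\rangle+|x|^2,\qquad\dot x=\pm w^\pm,\qquad\dot z=\pm f^0e_i,\tag{4.4}$$
where $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$. This gives (i).

*Step 2. Optimality.* Consider an admissible pair. The condition $z(T)=0$ says that the integrals of $f^0$ over $I_i^+$ and $I_i^-$ have a common value $J_i$. Hence $J=2\sum_iJ_i$.

Fix one half $I_i^\pm$, and let $\|\cdot\|$ denote its $L^2$ norm. Put $\xi=x(b_i)$, $\theta=|t-b_i|$ and $g=w^\pm-x$. Since $u\in U$,
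$$f^0\ge s^2+|g|^2+|w^\mp|^2+\eta h(w).\tag{4.5}$$
On either half, $dx/d\theta=-x-g$. Young's convolution inequality gives $\|x-e^{-\theta}\xi\|\le\|g\|$.

Define $\hat w$ by $\hat w^\pm=e^{-\theta}\xi$ and $\hat w^\mp=0$, and put $\Delta=\|w-\hat w\|$. Then
$$\Delta^2\le4(\|g\|^2+\|w^\mp\|^2),\qquad\|\hat w\|\le|\xi|,\qquad\int_{I_i^\pm}h(\hat w)\,dt=\beta h_\pm(\xi).$$
By (4.2) and (4.5),
$$J_i\ge\|s\|^2+\tfrac14\Delta^2+\eta\beta h_\pm(\xi)-\eta L|\xi|\Delta-\tfrac12\eta L\Delta^2.$$
We have $\eta L|\xi|\Delta\le\Delta^2/16+4\eta^2L^2|\xi|^2$. The choice of $\eta$ therefore yields
$$J_i\ge\|s\|^2+\tfrac18\Delta^2+\eta\beta h_\pm(\xi)-\tfrac\eta8|\xi|^2.\tag{4.6}$$

By (4.1), one of the two signs has $h_\pm(\xi)=|\xi|^2$. For that sign, (4.6) gives $J_i\ge\eta|\xi|^2/8$. Substituting this bound into (4.6), we obtain on both halves
$$\|s\|^2+\tfrac18\Delta^2\le(12r+2)J_i.$$
Since $\|w\|\le\Delta+|\xi|$, summation over the blocks proves (ii).

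*Step 3. Multipliers and critical directions.* The derivatives of (4.4) with respect to the state vanish at the zero pair. Thus the adjoint $(p_x,p_z)$ is constant. Write $\ell_0=-\lambda_0$ and $p_z=-(\lambda_1,\dots,\lambda_r)$. On $I_i^\pm$,
$$\nabla_uH(w,s)=\pm\langle p_x,w^\pm\rangle-(\lambda_0\pm\lambda_i)s.$$
By (4.3), the cone $\Lambda$ is given by $p_x=0$ and $|\lambda_i|\le\lambda_0$ for all $i$. It has dimension $r+1$, and all multipliers are normal. We normalize $\lambda_0=1$.

A direction $(w,s)\in\mathcal C$ has $s\ge0$ and first order cost $\int_0^Ts\,dt=0$. Hence
$$\mathcal C=\{(w,0):\ x_w(T)=0\},$$
where $\dot x_w=\pm w^\pm$ on $I_i^\pm$ and $x_w(0)=0$. The other components of the state variation vanish identically. This proves (iii). By (2.1) and (4.3),
$$\omega_\ell(w,0)=-\sum_{i=1}^r\sum_\pm(1\pm\lambda_i)\int_{I_i^\pm}\big(|w^\pm-x_w|^2+|w^\mp|^2+\eta h(w)\big)\,dt.\tag{4.7}$$

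*Step 4. Test directions.* For $\xi=(\xi_1,\dots,\xi_r)\in(\mathbb R^N)^r$, let $v_\xi=(w,0)$, where
$$w^\pm=e^{-|t-b_i|}\xi_i,\qquad w^\mp=0\qquad\text{on }I_i^\pm.$$
On the $i$-th block, $x_w=(e^{-|t-b_i|}-e^{-D})\xi_i$, which vanishes at both ends. Thus $\xi\mapsto v_\xi$ is a linear injection into $\mathcal C$. By (4.7), $\omega_\ell(v_\xi)=\sum_i\omega_i(\xi_i)$, where
$$\omega_i(\xi_i)=-2De^{-2D}|\xi_i|^2-\eta\beta\big[(1+\lambda_i)h_+(\xi_i)+(1-\lambda_i)h_-(\xi_i)\big].$$

Let $\Gamma_i=[0,\infty)S_+$ if $\lambda_i\ge0$, and $\Gamma_i=[0,\infty)S_-$ otherwise. Since $2De^{-2D}\le\eta\beta$, (4.1) gives
$$\begin{aligned}\omega_i(\xi_i)&\ge-3\eta\beta|\xi_i|^2&&\text{for all }\xi_i,\\ \omega_i(\xi_i)&\ge(3r-2)\eta\beta|\xi_i|^2&&\text{for }\xi_i\in\Gamma_i.\end{aligned}$$
As $3r-2>3(r-1)$, we conclude that
$$\omega_\ell(v_\xi)>0\quad\text{if }\xi\ne0\text{ and, for some }i,\ \ \xi_i\in\Gamma_i\ \text{ and }\ r|\xi_i|^2\ge|\xi|^2.\tag{4.8}$$

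Any $r-1$ instants miss the interior of some block, say the $i$-th. Take $\xi_i\in\Gamma_i\setminus\{0\}$ and all other components zero. Then (4.8) proves (iv).

*Step 5. Choice of $S_\pm$.* Suppose first that $N\ge2$. The maximum norm $|\cdot|_\infty$ is nonconstant on every great circle of the unit sphere, because a plane section of a cube is a polygon. By compactness of the Grassmannian, its oscillation on every great circle is at least some $\delta>0$. Put
$$S_\pm=\{a\in\mathbb R^N:\ |a|=1,\ \cos(2\pi|a|_\infty/\delta)=\pm1\}.$$
These sets are compact and disjoint, and each of them meets every two-dimensional subspace of $\mathbb R^N$.

Fix a multiplier, and let $\Pi\subset L^2$ have codimension less than $r(N-1)$. Then $\{\xi:v_\xi\in\Pi\}$ contains a subspace $V$ of dimension $r+1$. Let $\mu_i$ be the second largest eigenvalue of the quadratic form $\xi\mapsto|\xi_i|^2$ on $V$. Choose a leading eigenvector for each of these $r$ forms, and a unit vector $\xi\in V$ orthogonal to all of them. Then
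$$1=\sum_i|\xi_i|^2\le\sum_i\mu_i.$$

Hence $\mu_i\ge1/r$ for some $i$, and there is a plane in $V$ on which $r|\xi_i|^2\ge|\xi|^2$. The map $\xi\mapsto\xi_i$ is injective on this plane. Its image is two-dimensional, so it contains a nonzero point of $\Gamma_i$. By (4.8), $\omega_\ell$ takes a positive value on $\Pi\cap\mathcal C$. Therefore $\operatorname{ind}\ell\ge r(N-1)$.

If $N=1$, take $S_\pm=\{\pm1\}$. A subspace $\Pi$ of codimension less than $r$ contains some $v_\xi\ne0$. Let $\xi_i$ be a component of largest modulus. After replacing $\xi$ by $-\xi$ if necessary, $\xi_i\in\Gamma_i$, and (4.8) applies. Thus $\operatorname{ind}\ell\ge r$, which completes the proof of (v).

For the last assertion, let $N\ge2$, and let $S_\pm$ instead be the unit spheres of two orthogonal subspaces of dimension $\lfloor N/2\rfloor$. Steps 1–4 apply unchanged. For every multiplier, $\Gamma_1\times\dots\times\Gamma_r$ is a linear space of dimension $r\lfloor N/2\rfloor$, and all its nonzero elements satisfy (4.8). $\Box$
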